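# Sojourn Times of Random Cone-Wise Linear Systems and the Lamperti Law under Rare Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector is multiplied at each step by one of two fixed independent Gaussian Elliptic Matrices, selected by the sign of its first component. For GOE matrices, Dessertaine and Bouchaud predicted a random Lyapunov exponent with Lamperti's distribution, assuming that the sojourn times in the two cones are independent. We study these times in the limit of large dimension, where they are in fact dependent. For every fixed $k$, we prove that the $k$-th one has tail $c_kt^{-\mu}$ with the predicted exponent, and that two long sojourns among the first $k$ are polynomially less likely than one. We deduce the Lamperti law for the system in which a fixed Ginibre matrix is applied once every $K$ switches, for any finite $K$. In that system, with correlation $\rho=1-t^{-\alpha}$, the same law holds if $\alpha>1/2$, and the exponent is deterministic if $0<\alpha<1/2$. The law without the Ginibre step remains open.

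## I. Introduction

### A. General setting

Since May [3], the stability of a large system has been modelled by a single random matrix. When the dynamics contains a threshold, the linearisation depends on the direction of the perturbation. The model proposed for this situation in [2] is

$$
\mathbf v(t+1)=\begin{cases}\sigma_+\mathbf A\,\mathbf v(t),& v_1(t)>0,\\ \sigma_-\mathbf B\,\mathbf v(t),& v_1(t)<0.\end{cases}\tag{1}
$$

Here $\sigma_\pm>0$, the $N\times N$ matrices $\mathbf A,\mathbf B$ are independent and drawn once, and $\mathbf v(0)$ is an independent standard Gaussian vector. We call $n_1,n_2,\ldots$ the successive sojourn times in the two half-spaces, and set $T_k=n_1+\cdots+n_k$.

For GOE matrices, the first sojourn is related to diffusion in three dimensions. Let $X(s)$, $s>0$, be the centered Gaussian process with covariance $(2\sqrt{ss'}/(s+s'))^{3/2}$. By [5, Lemma 1.1 and Remark 1.2],

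$$
p(s):=\mathbb P(X>0\text{ on }[1,s])=s^{-\theta+o(1)},\qquad 0<\theta\le 3/8. \tag{2}
$$

We put $\mu=2\theta<1$. Numerically, $\mu\approx0.476$.

The argument of [2] treats the $n_k$ as independent variables with tail $t^{-\mu}$. It predicts the Lyapunov exponent $\mathcal Lr_++(1-\mathcal L)r_-$, where $r_\pm=\log 2\sigma_\pm$ and $\mathcal L$ has Lamperti's density [4]

$$
\frac{\sin\pi\mu}{\pi}\,\frac{y^{\mu-1}(1-y)^{\mu-1}}{y^{2\mu}+(1-y)^{2\mu}+2y^\mu(1-y)^\mu\cos\pi\mu},\qquad 0<y<1. \tag{3}
$$

The difficulty is that the same matrices are reused. A long sojourn aligns $\mathbf v$ with the edge eigenvectors of $\mathbf A$. A short visit to the other cone need not destroy this alignment, because $\mathbf B^2$ has a component along the identity. One long sojourn could therefore trigger another and change the exponent. We show that this does not happen within any fixed number of switches.

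### B. Gaussian Elliptic Matrices

Since (1) involves a sign, we use real elliptic matrices

$$
\sqrt{\tfrac{1+\rho}{2}}\,\mathbf W+\sqrt{\tfrac{1-\rho}{2}}\,\mathbf W',
$$

where $\mathbf W$ is a GOE matrix and $\mathbf W'$ is an independent antisymmetric Gaussian matrix, both with off-diagonal variance $1/N$. The GOE is $\rho=1$ and the Ginibre ensemble is $\rho=0$.

The mixed-moments $\varphi=\lim N^{-1}\mathrm{Tr}$ of independent elliptic matrices are sums over non-crossing pairings [8, 9]. A matrix is paired with itself with weight $\rho$, and with its transpose with weight $1$. Dessertaine [1] obtained the covariance of $v_1$ during the first sojourn by sorting these pairings according to the rank of a Temperley–Lieb diagram. We use the same expansion for whole itineraries.

Both [1] and [2] suggest that, for $\rho<1$, persistence is algebraic with an exponent $\mu(\rho)$ up to a cut-off time. We identify the exponent and the scale of the cut-off as $\rho\to1$.

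### C. Outline of the paper and main results

**Throughout, $N\to\infty$ is taken first, at fixed $t$ and $\rho$.** Section II describes this limit and Section III treats one sojourn. Section IV proves our main result on system (1).

**Theorem 1.** *Let $\rho=1$.*

*(a) For every fixed $k\ge1$ there is $c_k\in(0,\infty)$ such that $\mathbb P(n_k>t)\sim c_kt^{-\mu}$.*

*(b) For every fixed $K$ there are $c,C>0$ such that*
$$\mathbb P(\text{at least two of }n_1,\ldots,n_K\text{ are}\ge t)\le Ct^{-\mu-c}.$$

Section V treats elliptic matrices, still for system (1).

**Theorem 2.** *Fix $k$ and let $\rho=1-t^{-\alpha}$. If $\alpha>1/2$, then $\mathbb P(n_k>t)\sim c_kt^{-\mu}$, with the same $c_k$. If $0<\alpha<1/2$, this probability decays faster than any power of $t$.*

In Section VI we turn to the Lyapunov exponent. Fix $K\geq1$ and a Ginibre matrix $\mathbf G$, independent of the rest and also drawn once. The *$K$-mixed system* follows (1) until time $T_K$, replaces $\mathbf v$ by $\mathbf G\mathbf v$, and starts counting switches again. Let $\lambda_t$ be the large-$N$ limit in law of $t^{-1}\log(\|\mathbf v(t)\|/\|\mathbf v(0)\|)$.

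**Theorem 3.** *For every finite $K$, the $K$-mixed system satisfies the following as $t\to\infty$.*

*(a) If $\rho=1$, or $\rho=1-t^{-\alpha}$ with $\alpha>1/2$, then $\lambda_t$ converges in law to $\mathcal Lr_++(1-\mathcal L)r_-$, where $\mathcal L$ has density (3).*

*(b) If $\rho=1-t^{-\alpha}$ with $0<\alpha<1/2$, then $\lambda_t\to(r_++r_-)/2$ in probability.*

The prediction of [2] is the case $K=\infty$ of (a), which we do not prove.

Below, $c,C$ denote positive constants that may depend on $K$ and on auxiliary exponents such as $\delta,D$. Non-integer times are rounded.

## II. The Gaussian process of an arbitrary itinerary

### A. Expansion in the rank

An itinerary is a word $w=w_t\cdots w_1$ in the letters $a,b$, applied from right to left. Its maximal constant blocks are its *runs*. Let $\mathbf M_w$ be the corresponding product of $\mathbf A$ and $\mathbf B$.

We use the Fock space $\mathcal H$ [8], with orthonormal basis $(e_u)$ indexed by words. For a letter $o$, define

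$$
J_oe_u=e_{ou},\qquad x_o=\tfrac12(J_o+J_o^*),\qquad \mathsf Re_u=|u|e_u,\qquad \psi_w=x_{w_t}\cdots x_{w_1}e_\emptyset .
$$

The coefficient of $e_u$ in $2^{|w|}\psi_w$ counts the half-diagrams on $w$ whose through-strings spell $u$. Write $\rho=e^{-2\epsilon}$. Cutting each pairing along its through-strings gives

$$
\varphi(\mathbf M_w\mathbf M_{w'}^\top)=(2\sqrt\rho)^{|w|+|w'|}\langle e^{\epsilon\mathsf R}\psi_w,e^{\epsilon\mathsf R}\psi_{w'}\rangle. \tag{4}
$$

For $w=a^n$ and $w'=a^m$ this is the formula of [1].

Given the matrices, the variables $(\mathbf M_w\mathbf v(0))_1$ are Gaussian with covariances $(\mathbf M_w\mathbf M_{w'}^\top)_{11}$. By orthogonal invariance and concentration on the sphere, these converge in probability to (4). Likewise, $\|\mathbf M_w\mathbf v(0)\|^2/\|\mathbf v(0)\|^2$ converges to (4) with $w'=w$.

The limiting variables are almost surely non-zero, so the itinerary converges in law to the following process. Take independent standard Gaussians $\xi_u$, and put $\xi(\psi)=\sum_u\xi_u\langle e_u,\psi\rangle$. *After the word $w$, the next letter is $a$ if $\xi(e^{\epsilon\mathsf R}\psi_w)>0$, and $b$ otherwise.* Its law is invariant under $a\leftrightarrow b$.

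Until Section V, we take $\rho=1$.

### B. The sojourn times are dependent

Suppose $\xi_\emptyset>0$. If $n_1=1$, then $n_2\ge3$ means that $\xi_a$, $\xi_{ba}$ and $\xi_a+\xi_{bba}$ are negative. If $n_1=2$, the three variables are instead $\xi_\emptyset+\xi_{aa}$, $\xi_b+\xi_{baa}$ and $\xi_\emptyset+\xi_{aa}+\xi_{bb}+\xi_{bbaa}$. The arcsine formulas for orthant probabilities give

$$
\mathbb P(n_2\ge3\mid n_1=1)=\tfrac38,\qquad \mathbb P(n_2\ge3\mid n_1=2)=\tfrac13 .
$$

### C. Elementary properties

Every word is uniquely $a^iu$, where the *tail* $u$ is empty or starts with $b$. Identify $e_{a^iu}$ with $U_i(x)\otimes e_u$, where the Chebyshev polynomials $U_i$ are orthonormal for the semicircle law on $[-1,1]$. Then $x_a$ is multiplication by $x$. The law of $|x|$ and its moments are

$$
\nu(dx)=\tfrac4\pi\sqrt{1-x^2}\,dx\ \text{ on }[0,1],\qquad m_s=\int x^s\,d\nu\asymp(1+s)^{-3/2}.
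$$

Let $\Pi_h$ project on words of length at most $h$, and let $\Pi'_h\ge\Pi_h$ project on the words $a^iu$ with $i\le h$.

For $\ell\ge1$, call $\psi=\sum_uf_u(x)\otimes e_u$ *$\ell$-regular* if each $f_u$ is an even or odd polynomial of degree at most $\ell$, with non-negative coefficients in powers of $x$. Put $\|\psi\|_*^2=\sum_uf_u(1)^2$. The even function $\omega=\sum_uf_u^2/\|\psi\|_*^2$ satisfies $x^{2\ell}\le\omega\le1$. Together with $|U_i|\le i+1$, this gives, for $h,n\ge1$,

$$
\|\psi\|\le\|\psi\|_*\le C\ell^{3/4}\|\psi\|,\qquad \|\Pi_h'x_a^n\psi\|\le Ch^{3/2}n^{-3/2}\|\psi\|_* . \tag{5}
$$

**Lemma 1.** *Let $w$ have length at most $\ell$ and run lengths $n_i$.*

*(i) $\psi_w$ has non-negative coefficients, is supported on subsequences of $w$, and satisfies $\prod_i(cn_i^{-3/4})\le\|\psi_w\|\le1$.*

*(ii) $\|e^{\gamma\mathsf R}\psi_w\|\le(\cosh\gamma)^{|w|}$ for real $\gamma$. Hence $\|(1-\Pi_h)\psi_w\|\le e^{-h^2/2\ell}$.*

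*(iii) $\psi_w$ is $\ell$-regular.*

*Proof.* In (i), only the lower bound needs an argument. Consider the words made of one non-empty block from each run. The coefficient of such a word is at least the product of the coefficients of its blocks in the vectors $x_o^{n_i}e_\emptyset$. The part of $x_o^ne_\emptyset$ orthogonal to $e_\emptyset$ has norm at least $cn^{-3/4}$.

For (ii), use $e^{\gamma\mathsf R}x_oe^{-\gamma\mathsf R}=\frac12(e^\gamma J_o+e^{-\gamma}J_o^*)$, and then take $\gamma=h/\ell$.

For (iii), the identity $J_o^*x_{o'}=\frac12(\delta_{oo'}+J_o^*J_{o'}^*)$ shows by induction that $J_o^*\psi_w$ is a non-negative combination of earlier states of the itinerary. Now $x_a$ multiplies by $x$, while $x_b\psi_w=\frac12(1\otimes J_b\psi_w+J_b^*\psi_w)$. A second induction gives non-negativity. Each $f_u$ is even or odd because letters cancel in equal pairs. ∎

## III. Asymptotics of a single sojourn

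Let $Y(n)$ be the centered Gaussian sequence with covariance $m_{n+n'}$, and $\hat Y(n)=Y(n)/\sqrt{m_{2n}}$. Throughout, $\Lambda$ denotes either the even or the odd positive integers.

**Proposition 2.** *Let $A,j\ge1$ and $|r_n|\le A(j/n)^{1/4}$. Put*
$$P(t)=\mathbb P\big(\hat Y(n)>r_n\text{ for all }n\in\Lambda\cap[j,t]\big).$$
*Then $P(t)\le C_A(j/t)^\theta$, and $t^\theta P(t)$ has a positive limit.*

Pure power laws of this type are known for two-dimensional diffusion, by Pfaffian methods [6], and for fractional Brownian motion [7]. We need the uniformity in $j$ and $r$, and give a proof in Appendix A.

Put $\eta_h(n)=hn^{-5/4}\log(n+2)$. Suppose a centered Gaussian sequence $F$ has standard deviations at most $Chn^{-5/4}$. By a union bound, $Z_F=1+\sup_{n\geq1}|F(n)|/\eta_h(n)$ satisfies

$$
\mathbb P(Z_F>z)\le Ce^{-cz^2},\quad\text{uniformly in }h. \tag{6}
$$

**Lemma 3.** *Let $\psi$ be $\ell$-regular with $\|\psi\|_*=1$, and let $\phi(n)=\xi(x_a^n\psi)$.*

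*(i) If $f(n)=O(n^{-3/2})$, then $t^\mu\,\mathbb P(\phi+f>0\text{ on }[1,t])$ has a finite limit.*

*(ii) Let $h\ge\sqrt\ell$, let $\Pi$ be $\Pi_h$ or $\Pi_h'$, and put $\phi^\perp(n)=\xi((1-\Pi)x_a^n\psi)$. For $\delta>0$ and $z\ge1$,*
$$\mathbb P\big(\phi^\perp>-z\eta_h\text{ on }\Lambda\cap[1,t]\big)\le C\big((zh)^{2+\delta}/t\big)^\theta .$$

*Proof.* The vectors $x_a^n\psi$ and $x_a^{n'}\psi$ have disjoint supports when $n-n'$ is odd. The two parity classes are therefore independent, for both $\phi$ and $\phi^\perp$.

On one class, $\phi$ has covariance $\int x^{n+n'}\omega\,d\nu$. Since $0\le\omega-x^{2\ell}\le\ell(1-x^2)$, it has the law of

$$
Y(n+\ell)+Y'(n),\qquad \operatorname{Var}Y'(n)\le C\ell n^{-5/2},
$$

with $Y'$ independent of $Y$.

For $z'\ge1$ and $n\ge j:=C(z'h)^{2+\delta}$, we have $z'\eta_h(n)/\sqrt{m_{2(n+\ell)}}\le(j/n)^{1/4}$. Proposition 2 then gives

$$
\mathbb P\big(\phi>-z\eta_h\text{ on }\Lambda\cap[1,t]\ \big|\ Y'\big)\le C\big(((z+Z_{Y'})h)^{2+\delta}/t\big)^\theta. \tag{7}
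$$

For (i), apply Proposition 2 on each class conditionally on $Y'$. The bounds (6) and (7) justify dominated convergence.

For (ii), interpolate between (5) and $\|x_a^n\psi\|\le Cn^{-3/4}$. This shows that $\phi-\phi^\perp$ has standard deviations at most $Chn^{-5/4}$. It is independent of $\phi^\perp$, and it exceeds $-C\eta_h$ everywhere with probability at least $1/2$. The probability in (ii) is thus at most twice the expectation of (7), with $z+C$ in place of $z$. ∎

Let $\mathcal F_h=\sigma(\xi_u:|u|\le h)$ and $H_t=\{\phi>0\text{ on }[1,t]\}$. Applying (ii) on both classes yields

$$
\mathbb P(H_t\mid\mathcal F_h)\le C(Zh)^{(2+\delta)\mu}\,t^{-\mu},\qquad h\ge\sqrt\ell, \tag{8}
$$

where $Z$ is $\mathcal F_h$-measurable and satisfies (6).

## IV. Successive sojourns for GOE matrices

### A. The influence of the past

A past of length $\ell$ can only help a sojourn up to a time of about $\ell$.

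**Lemma 4.** *Let $F\subset\{T_K\ge\ell\}$ be determined by the first $\ell$ letters. For all $\delta,D>0$,*
$$\mathbb P(F,\text{ the next }t\text{ letters are equal})\le C\ell^{\mu+\delta}t^{-\mu}\big(\mathbb P(F)+\ell^{-D}\big).$$

*Proof.* There are at most $2\ell^K$ possible words, and $D$ is arbitrary. We may therefore assume that $F$ prescribes a single word $w$. We may also take $\delta$ small and the next letters equal to $a$.

Apply (8) to $\psi_w/\|\psi_w\|_*$, and split according to whether $Z\le\ell^\delta$. For $\sqrt\ell\le h\le\ell$ and $E\in\mathcal F_h$, this gives

$$
\mathbb P(E\cap H_t)\le Ch^{2\mu}\ell^{3\delta}t^{-\mu}\big(\mathbb P(E)+\ell^{-D-1}\big). \tag{9}
$$

Take $h=\ell^{1/2+\delta}$. Define $F'\in\mathcal F_h$ by the same sign conditions as $F$, with each state replaced by its projection under $\Pi_h$. Two vectors at angle $\vartheta$ receive different signs with probability $\vartheta/\pi$. Lemma 1 therefore gives

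$$
\mathbb P(F\triangle F')\le C\ell^{K+1}e^{-\ell^{2\delta}/2}.
$$

Use (9) for $F'$ with this $h$, and for $F\triangle F'$ with $h=\ell$. Renaming $\delta$ concludes the proof. ∎

We now iterate this bound. Fix $\gamma>0$, let $L^\gamma\le\ell\le L$, and let $F$ be determined by the first $\ell$ letters. Then

$$
\mathbb P(F,\ T_K\ge L)\le L^{o(1)}(\ell/L)^\mu\,\mathbb P(F)+O(L^{-D}). \tag{10}
$$

Indeed, cut $[\ell,L]$ at the times $\ell L^{i/M}$. On $\{T_K\ge L\}$, the letter is constant on all but at most $K$ of the complete windows. Fix the exceptional windows and apply Lemma 4 to the others in turn. Each gives a factor $CL^{\delta-\mu/M}$. The total loss relative to $(\ell/L)^\mu$ is at most $CL^{M\delta+(K+1)/M}$. Taking $M$ large and then $\delta$ small proves (10).

Taking $F$ to be the whole space and letting $\gamma\to0$, we obtain

$$
\mathbb P(T_K\ge L)\le L^{-\mu+o(1)}. \tag{11}
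$$

In particular, all sojourns are finite.

### B. A long sojourn does not trigger another

The alignment created by a long sojourn does survive. However, the surviving component is the one that has just changed sign. At every other step it pushes the orbit out of the cone, so a new sojourn has to rely on independent fluctuations.

Let $E_w$ be the event that the first sojourns are exactly the runs of $w$, so that a switch follows $w$.

**Lemma 5.** *There is $\delta=\delta(K)\in(0,1/4)$ such that the following holds for large $\ell$, with $d=K\ell^\delta$. Let $w=w''o^nw'$ have at most $K$ runs, where $o^n$ is a run, $n\ge\ell$, and $|w'|+|w''|\le d$. Then*
$$\mathbb P\big(E_w,\text{ the next sojourn lasts at least }\ell^{1/4}\big)\le\ell^{-\theta/8}\,\mathbb P(E_w)+e^{-d}.$$

*Proof.* By symmetry, assume that the last letter applied is $b$, so the next sojourn uses $a$. We write $\lesssim$ for an inequality up to a factor $d^C$, where $C$ depends only on $K$.

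Put $\chi=\psi_{o^nw'}$ and $\psi_w=W\chi$, where $W$ is the product of the operators $x_a,x_b$ along $w''$. The vector $\psi_{w'}$ is $d$-regular with respect to the letter $o$. Hence (5) and $\int x^{2n}(1-x^2)^2d\nu\le Cn^{-7/2}$ give

$$
\|\Pi_{3d}\chi\|\lesssim n^{-3/2},\qquad \|(1-x_o^2)\chi\|\lesssim n^{-7/4}. \tag{12}
$$

Split $\psi_w=\psi^0+\psi^1$, where $\psi^0$ contains the words with tails of length at most $d$.

*The long tails.* Suppose $a^iu$ is a subsequence of $w$ with $|u|>d$. The first letter of $u$ is a $b$ lying outside $w'$. All the letters of $a^i$ then come from $w''$, so $i\le d$. Thus $\psi^1$ is $d$-regular. Moreover, $E_w$ involves no variable $\xi_{a^iu}$ with both $i>d$ and $|u|>d$. It is therefore independent of

$$
\phi^\perp(m)=\xi\big((1-\Pi_d')x_a^m\psi^1\big).
$$

In the proof of Lemma 1(i), keep only the blocks of more than $d$ letters from the run $o^n$. By (5), this loses at most a constant factor. The resulting words start with $b$ and belong to $\psi^1$. Hence

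$$
\|\psi^1\|_*\gtrsim n^{-3/4}. \tag{13}
$$

*The short tails.* We claim that

$$
\|\psi^0-f(x_a)\chi\|\lesssim n^{-3/2}, \tag{14}
$$

where $f=0$ if $o=b$, and $f$ is the component $f_\emptyset$ of $\psi_{w''}$ if $o=a$.

If $o=b$, the words in $\psi^0$ have length at most $2d$. They come from $\Pi_{3d}\chi$, and (12) applies.

If $o=a$, the words in $(1-\Pi_{3d})\chi$ are $a^iu$ with $i>2d$ and $|u|\le d$. The operator $W$ cannot reach $u$, and any new letter $b$ that it leaves produces a tail longer than $d$. The remaining words $a^{i'}u$ have coefficients

$$
\langle U_{i'}(x_a)e_\emptyset,\,WU_i(x_a)e_\emptyset\rangle=\langle (U_iU_{i'})(x_a)e_\emptyset,\,\psi_{w''}\rangle=\langle U_{i'},fU_i\rangle,
$$

by cyclic invariance of mixed-moments. So the short-tail part of $W$ acts on these words as $f(x_a)$. Since $|f|\le f(1)\lesssim1$, (14) follows from (12).

*The sign of the memory.* Choose $\Lambda$ so that $x^mf(x)$ is even for $m\in\Lambda$. As $f$ has non-negative coefficients,

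$$
|x^mf(x)-f(1)|\le f(1)(m+d)(1-x^2).
$$

For $m\in\Lambda\cap[1,\ell^{1/4}]$, (12)–(14) then give

$$
\|x_a^m\psi^0-f(1)\chi\|\lesssim\ell^{-3/4}\|\psi^1\|_* .
$$

On $E_w$ we have $f(1)\xi(\chi)\le0$. Indeed, either $f=0$, or $\chi$ is the state at which a run of $a$ ended. Consequently, on $E_w$,

$$
\xi(x_a^m\psi_w)\le\phi^\perp(m)+\xi\big(\Pi_d'x_a^m\psi^1+x_a^m\psi^0-f(1)\chi\big).
$$

By (5), the last term has standard deviation $\lesssim m^{-5/4}\|\psi^1\|_*$. Outside an event of probability $e^{-d}$, it is at most $d$ times its standard deviation for all these $m$.

Apply Lemma 3(ii) to $\psi^1/\|\psi^1\|_*$, with $h=d$ and $z=d^C$. The probability to be estimated is at most $d^C\ell^{-\theta/4}\mathbb P(E_w)+e^{-d}$. Taking $\delta$ small concludes the proof. ∎

### C. Proof of Theorem 1(b)

Suppose two of $n_1,\ldots,n_K$ are at least $L$. Take $\delta$ from Lemma 5. For some $\ell=L^{\delta^r}$ with $0\le r<K$, none of the $K$ lengths lies in $[\ell^\delta,\ell)$. Let $i<k$ be the first two indices whose sojourns last at least $\ell$.

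By (11), the event $n_i\ge L^2$ has probability at most $L^{-2\mu+o(1)}$. Otherwise, $n_i\in[M,2M)$ for one of $O(\log L)$ values $M\in[\ell,L^2]$.

Fix $r,i,k,M$. Let $F$ be the event that $n_i\in[M,2M)$, that the other sojourns before the $k$-th are shorter than $\ell^\delta$, and that $n_k\ge\ell^{1/4}$. It is determined by the first $3M$ letters. The corresponding events $E_w$ are disjoint and polynomially many. Summing Lemma 5 and using (11), we get

$$
\mathbb P(F)\le\ell^{-\theta/8}M^{-\mu}L^{o(1)}.
$$

Therefore $\mathbb P(F,T_K\ge L)\le\ell^{-\theta/8}L^{-\mu+o(1)}$. This is immediate if $3M\ge L$, and follows from (10) otherwise. Since $\ell\ge L^{\delta^K}$, summing over $r,i,k,M$ proves (b). ∎

### D. Proof of Theorem 1(a)

Fix a word $w$ with $k-1$ runs, followed by a sojourn in $a$. Let $\ell=\max(|w|,1)$, and define $H_t$ from $\psi_w$. By (8), the variables

$$
g_t=t^\mu\,\mathbb P(H_t\mid\mathcal F_\ell)
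$$

are bounded in $L^2$. For $y$ in the range of $\Pi_\ell$, the Cameron–Martin formula gives

$$
\mathbb E[g_te^{\xi(y)}]=e^{\|y\|^2/2}\,t^\mu\,\mathbb P\big(\xi(x_a^n\psi_w)+\langle y,x_a^n\psi_w\rangle>0,\ 1\le n\le t\big).
$$

This converges, by (5) and Lemma 3(i). The exponentials span a dense subspace of $L^2(\mathcal F_\ell)$, so $g_t$ converges weakly. Since $E_w\in\mathcal F_\ell$, the quantity $t^\mu\mathbb P(E_w,n_k>t)$ converges.

It remains to sum over $w$. The event $\{\ell\le T_{k-1}<2\ell,\ T_k\ge3\ell\}$ requires two sojourns of length at least $\ell/k$. By (b), its probability is at most $C\ell^{-\mu-c}$. For $\ell\le t/4$, Lemma 4 at time $3\ell$ then gives

$$
\mathbb P(\ell\le T_{k-1}<2\ell,\ n_k>t)\le C\ell^{-c/2}t^{-\mu},
$$

which is summable over dyadic $\ell$. The range $T_{k-1}\ge t/4$ contributes $O(t^{-\mu-c})$, again by (b). Hence $c_k$ exists and is finite.

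Proposition 2 and Slepian's inequality give $c_1>0$. If $n_1=\cdots=n_{k-1}=1$, the state is a multiple of a single basis vector, and the $k$-th sojourn uses new variables. Hence $c_k\ge2^{1-k}c_1$. ∎

## V. Weakly asymmetric matrices

We write $\mathbb P_\rho$ for the law of the itinerary. Let $\mathcal W_s$ be the set of words with at most $K$ runs and length at most $s$. It has $O(s^K)$ elements.

### A. Before the cut-off

**Lemma 6.** *Fix $\delta>0$ and let $1-\rho\le s^{-1/2-\delta}$. Uniformly over events $E$ determined by the signs attached to the words of $\mathcal W_s$,*
$$\mathbb P_\rho(E)=(1+o(1))\,\mathbb P_1(E)+O(s^{-2}).$$

*Proof.* Write $|x|=e^{-z}$. Let $n_0$ be a power of $2$, and $n_0/2\le n\le n_0$. Then

$$
|x|^n=\sum_{i\ge0}\Big(1-\frac n{n_0}\Big)^i\,\frac{e^{-n_0z}(n_0z)^i}{i!},
$$

and the $i$-th term is at most $2^{-i}$. Keep $\log^2s$ terms, multiplied by the sign of $x$ when $n$ is odd. This approximates every $x^n$ with $n\le s$, uniformly to within $e^{-c\log^2s}$, in one space of dimension $O(\log^3s)$. Taking products, every $\psi_w$ with $w\in\mathcal W_s$ lies within $e^{-c\log^2s}$ of one space $V_0$ of dimension $O(\log^{3K}s)$.

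Let $h=\sqrt s\log s$ and $V=\Pi_hV_0$. Let $\tilde\psi_w$ be the projection of $\psi_w$ on $V$. Since $\epsilon h\to0$, Lemma 1(ii) gives

$$
\|e^{\epsilon\mathsf R}(\psi_w-\tilde\psi_w)\|\le e^{-c\log^2s},
$$

whereas $\|\psi_w\|\ge cs^{-K}$. Under either law, replacing each $\psi_w$ by $\tilde\psi_w$ therefore changes no sign, outside an event of probability $O(s^{-2})$.

On $V$, the two fields are Gaussian vectors $\zeta$ with covariances $I$ and $I+O(\epsilon h)$. Their log-likelihood ratio is $O(\epsilon h(\dim V+|\zeta|^2))$. This is $o(1)$ unless $|\zeta|^2>\log^{3K+2}s$, which has probability $O(s^{-2})$ under either law. ∎

If $\alpha>1/2$, apply the lemma with $s=t^{1+\delta'}$ and $\delta'>0$ small. By (11), the event $\{T_K>s\}$ has probability $o(t^{-\mu})$ under both laws. The first half of Theorem 2 then follows from Theorem 1.

### B. After the cut-off

**Lemma 7.** *Let $\rho=1-t^{-\alpha}$ with $0<\alpha<1/2$. There is $\delta>0$ such that $\mathbb P_\rho(T_K>t^{1-\delta})$ decays faster than any power of $t$.*

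*Proof.* Choose $\delta$ so that $(K+2)\delta<1/2-\alpha$, and put $\ell_k=t^{1-(K+1-k)\delta}$. If $T_K>\ell_K$, then for some $k\le K$ we have $T_{k-1}\le\ell:=\ell_{k-1}$ and $n_k\ge\ell t^\delta/2$. Fix the word $w$ preceding this sojourn, and assume the sojourn uses $a$.

For $i\equiv m$ modulo $2$, the coefficient of $U_i$ in $(2x)^m$ is the ballot number [1]

$$
\frac{2(i+1)}{m+i+2}\binom m{(m+i)/2}.
$$

Keeping the largest term gives $\|e^{\epsilon\mathsf R}x^m\|\ge\frac12(m+1)^{-2}\cosh^m\epsilon$. Now use Lemma 1(ii) at $\gamma=\epsilon\pm h/t$, with $h=\sqrt t\log t$. For $m\le t$, it shows that $e^{\epsilon\mathsf R}x^m$ is carried by the degrees within $h$ of $m\tanh\epsilon$, up to relative error $e^{-c\log^2t}$.

By Lemma 1(iii), $\psi_w=\sum_{i\le\ell}x^i\otimes y_i$, where the $y_i$ have non-negative coefficients. The terms of $e^{\epsilon\mathsf R}x_a^n\psi_w$ therefore cannot cancel. Up to an error of the same form, this vector is carried by the degrees in

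$$
[\,n\tanh\epsilon-h,\ (n+\ell)\tanh\epsilon+h\,].
$$

Since $\ell\epsilon\gg h$, these intervals are disjoint for $n=2\ell,4\ell,\ldots,2q\ell$, where $q=\lfloor t^\delta/8\rfloor$. The corresponding $q$ Gaussian variables have correlation matrix $I+o(1)$ in operator norm. Comparing densities, they are all positive with probability at most $(2/3)^q$. A union bound over the $O(t^K)$ words concludes the proof. ∎

This gives the second half of Theorem 2.

## VI. Distribution of the Lyapunov exponent

### A. Reduction to an occupation time

In the large-$N$ limit, $\mathbf G$ acts as the operator $J_g$ of a third letter, which is never cancelled. States containing different numbers of letters $g$ are orthogonal. The states that follow a mixing step also form a rescaled isometric copy of the initial family. The cycles between mixing steps are therefore independent and identically distributed, and their norms multiply.

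Let $O_t$ be the time spent in the positive cone before time $t$, and let $\kappa$ be the number of sojourns begun before $t$. By (4), Lemma 1 and the concavity of the logarithm,

$$
\Big|\lambda_t-\frac{O_t}tr_+-\Big(1-\frac{O_t}t\Big)r_-\Big|\le C\epsilon+C\frac\kappa t\log\Big(1+\frac t\kappa\Big). \tag{15}
$$

It suffices to find the limit of $O_t/t$ and to show that $\kappa/t\to0$ in probability.

### B. Proof of Theorem 3(a)

Let $\tau^\pm$ be the times spent in the two cones during one cycle. By symmetry, the sign of a given sojourn is uniform and independent of the lengths. Theorem 1 and Lemma 6 give, for each $u>0$,

$$
t^\mu\,\mathbb P(\tau^\pm>ut)\to\tfrac12(c_1+\cdots+c_K)u^{-\mu},\qquad t^\mu\,\mathbb P(\min(\tau^+,\tau^-)>ut)\to0 .
$$

They also give $\mathbb P(T_K>s)\le Cs^{-\mu}$ for $s\le t$. Hence $t^{\mu-1}\mathbb E[T_K;T_K\le ut]\le Cu^{1-\mu}$ for $u\le1$.

Convergence of the rescaled tails and negligibility of the small jumps are the hypotheses of the functional limit theorem for triangular arrays [12, Ch. 7]. It yields

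$$
\Big(t^{-1}\sum_{i\le zt^\mu}\tau_i^\pm\Big)_{z\ge0}\Longrightarrow(S_\pm(z))_{z\ge0}.
$$

The limiting Lévy measure is carried by the two axes. So $S_+$ and $S_-$ are independent $\mu$-stable subordinators with the same law. In particular, $\kappa=O(t^\mu)$ in probability.

Fix $y\in(0,1)$. If the negative time exceeds $(1-y)t$ in an earlier cycle than the positive time exceeds $yt$, then $O_t\le yt$. In the opposite order, $O_t\ge yt$. The rescaled passage times converge jointly in law to $((1-y)/S_-(1))^\mu$ and $(y/S_+(1))^\mu$, which are almost surely distinct. Hence

$$
\mathbb P(O_t\le yt)\to\mathbb P\Big(\frac{S_+(1)}{S_+(1)+S_-(1)}\le y\Big).
$$

This ratio has density (3), by the classical formula for a quotient of independent positive stable variables. We conclude with (15). ∎

### C. Proof of Theorem 3(b)

Stop each cycle after $t^{1-\delta}$ steps. By Lemma 7, with probability tending to one this changes nothing before time $t$. Let $\tau$ be the length of a stopped cycle, and $\Delta=\tau^+-\tau^-$ its signed time. Let $M$ be the number of cycles needed to exceed $t$.

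The variable $\Delta$ is centered, so Wald's identities give

$$
\mathbb EM\;\mathbb E\tau\le2t,\qquad \mathbb E\Big(\sum_{i\le M}\Delta_i\Big)^2=\mathbb EM\;\mathbb E\Delta^2\le2t^{2-\delta}.
$$

Thus $O_t/t\to1/2$.

For fixed $s$, $\mathbb P_\rho(T_K>s)\to\mathbb P_1(T_K>s)$, and the limit is not summable in $s$. Hence $\mathbb E\tau\to\infty$ and $\mathbb EM=o(t)$. We conclude again with (15). ∎

## VII. Conclusion and extension

The sojourn times of the GOE system are dependent. Over any fixed number of switches, they nevertheless have the two properties on which the Lamperti law rests: a common tail exponent, and the dominance of a single long sojourn. For elliptic matrices with $\rho\to1$, the power law keeps the GOE exponent and is cut off at time $(1-\rho)^{-2+o(1)}$.

Our constants are not uniform in $K$. Removing the mixing step would require controlling itineraries with many switches. For example, $\mathbf B^2\mathbf A^2$ is similar to a positive matrix when $\rho=1$. This suggests that the periodic itinerary $\cdots bbaabbaa$ also has algebraic persistence. One would have to show that all such itineraries together occupy a negligible fraction of the time.

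## Appendix A: Proof of Proposition 2

### 1. Loss of memory under conditioning

The Catalan identity $(n+1)C_n=\binom{2n}n$ extends, by integration by parts, to

$$
(s+2)m_s=\int\frac{x^s}{1-x^2}\,d\nu . \tag{A1}
$$

We combine it with a coupling of Langevin diffusions, a standard tool for convex potentials [10, 11].

**Lemma 8.** *Let $\pi$ be the law of finitely many variables $\hat Y(n)$, $n\ge1$, conditioned on lower bounds for some of them. Let $\pi_\beta$ be proportional to $e^{\sum\beta_n\hat y_n}\pi$. There is a coupling of $\pi$ and $\pi_\beta$ whose difference $\hat\Delta$ satisfies*
$$\mathbb E\sup_n n\,\hat\Delta_n^2\le C\Big(\sum_n\sqrt n\,|\beta_n|\Big)^2 .$$

*Proof.* Work with $y_n=\sqrt{m_{2n}}\,\hat y_n$. Put $\Gamma=(m_{n+n'})$, $\beta'_n=\beta_n/\sqrt{m_{2n}}$ and $\mathsf D=\operatorname{diag}(n+1)$. Replace the constraints by a penalty $V$ that is a sum of smooth convex functions of one coordinate each.

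Run the stationary Langevin diffusions $y,y'$ of the two measures with the same noise. Their difference $\Delta=y'-y$ obeys

$$
\dot\Delta=-\Gamma^{-1}\Delta+\beta'-\big(\nabla V(y')-\nabla V(y)\big).
$$

Write $\Delta=\Gamma q$, $q(x)=\sum q_nx^n$ and $Q^2=\int q^2(1-x^2)^{-1}d\nu$. By (A1), $\langle\mathsf D\Delta,\Gamma^{-1}\Delta\rangle=Q^2/2$. By Cauchy–Schwarz,

$$
|\Delta_n|=\Big|\int x^nq\,d\nu\Big|\le(m_{2n}-m_{2n+2})^{1/2}Q\le C\sqrt{m_{2n}/n}\;Q .
$$

Since $\mathsf D$ is diagonal, $\langle\mathsf D\Delta,\nabla V(y')-\nabla V(y)\rangle\ge0$. With $B=C\sum\sqrt n|\beta_n|$, the time derivative of $\frac12\langle\Delta,\mathsf D\Delta\rangle$ is therefore at most

$$
-\tfrac12Q^2+BQ\le-\tfrac14Q^2+B^2 .
$$

Any limit point of the time-averaged joint laws is thus a coupling with $\mathbb EQ^2\le4B^2$. Let the penalty tend to the hard constraints and take a further limit point. ∎

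### 2. Comparison with the continuous process

Substituting $x=e^{-z}$ realises $\hat Y(n)$ and $X(n)$ as integrals against one white noise on $(0,\infty)$. Their kernels have unit norm and are proportional to

$$
e^{-nz}e^{-z/2}(1-e^{-2z})^{1/4}\qquad\text{and}\qquad e^{-nz}z^{1/4}.
$$

They differ by $O(1/n)$ in $L^2$. Also, $X$ is smooth and stationary in logarithmic time. We record three consequences, with constants depending on $A$.

**(i)** By Borell's inequality and a union bound, outside an event of probability $Ce^{-cs}$, we have $|\hat Y(n)-X(n')|\le s^{-1/2}$ whenever $n,n'\ge s$ and $|n-n'|\le2$.

**(ii)** On a dyadic block, both processes have uniformly bounded expected suprema, and their correlations are bounded below. Each therefore exceeds $A+1$ throughout the block with probability at least $c$, as one sees by conditioning one value to be large. By Slepian's inequality, each exceeds $A+1$ on $[j,2jR]$ with probability at least $R^{-C}$, for $R\geq2$.

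**(iii)** For $u\le2L$ and $|\eta|\le CL^{-1/4}$,

$$
\mathbb P(X>\eta\text{ on }[1,u])=p(u)\big(1+O(L^{-1/5})\big).
$$

To see this, sum the covariance functions at dyadic points. After multiplication by a constant, this gives a Cameron–Martin function $f\ge1$ on $[1,2L]$, of norm at most $C\log L$. The density of the shift by $|\eta|f$ is at most $e^{C|\eta|\log^2L}$, outside a set of shifted probability $e^{-c\log^2L}$. That set is negligible by (ii).

### 3. The ratio estimate

Let $R=t/j$ be large. Take $\lambda\in[1,2]$ and $L\in[\sqrt R/2,\sqrt R]$, and put $s=t/L$. Then $s\ge L$, and $|r_n|\le AL^{-1/4}$ for $n\ge s$.

Consider $\hat Y$ on $\Lambda\cap[j,2t]$. Let $\pi$ be its law conditioned on $\hat Y>r$ on $[j,t]$, and let $\pi'$ be its law conditioned on $\hat Y>r$ on $[s,t]$ only.

Put $\beta_n=C\log R$ at one point of each dyadic block of $\Lambda\cap[j,s]$, and $\beta_n=0$ elsewhere. Before conditioning, this tilt gives $\hat Y$ a non-negative mean, which is at least $\log R$ on $[j,s]$. By (ii) and Borell's inequality, the constraints on $[j,s]$ fail under $\pi'_\beta$ with probability at most $R^Ce^{-c\log^2R}$. This bounds the total variation distance between $\pi_\beta$ and $\pi'_\beta$.

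Apply Lemma 8 to both $\pi$ and $\pi'$. In each case,

$$
\mathbb E\sup_{n\ge t}\hat\Delta_n^2\le CL^{-1}\log^2R .
$$

Combining the three couplings, $\pi$ and $\pi'$ agree to within $2L^{-1/4}$ on $n\ge t$, except with probability $O(L^{-1/3})$.

The ratio $P(\lambda t)/P(t)$ is the $\pi$-probability of staying above $r$ on $(t,\lambda t]$. Up to $O(L^{-1/3})$, it lies between the $\pi'$-probabilities of staying above $r\pm2L^{-1/4}$ there. We evaluate the numerators and denominators of these conditional probabilities by (i)–(iii) and the scale invariance of $X$. This gives

$$
\frac{P(\lambda t)}{P(t)}=\frac{p(\lambda L)}{p(L)}+O(L^{-1/5}). \tag{A2}
$$

We conclude by summing over scales, as is also done in [7]. The left side of (A2) does not depend on $L$. So $p(\lambda L)/p(L)$ varies by $O(L^{-1/5})$ over each dyadic range of $L$, and converges at that rate. Its limit is positive by Slepian's inequality, and is monotone and multiplicative in $\lambda$. By (2), it equals $\lambda^{-\theta}$. Thus

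$$
\log\frac{(\lambda t)^\theta P(\lambda t)}{t^\theta P(t)}=O\big((j/t)^{1/10}\big),\qquad t\ge C_Aj .
$$

Summing over dyadic $t$ gives both the uniform bound and the positive limit. ∎
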